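# A short proof of consistency for the Good–Gaskins density estimates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Good and Gaskins estimate a density $f=\gamma^2$ by maximizing the log likelihood less a linear combination of $\int\gamma'^2dx$ and $\int\gamma''^2dx$. Their 'plausible theorem' that the estimate is consistent is proved here by comparison with a histogram. The proof uses a Riemann sum, elementary inequalities and Fatou's lemma. It covers all fixed nonnegative coefficients, not both zero, and gives convergence in Hellinger distance whenever the true density has finite penalty and finite entropy. It applies equally to any penalty that grows faster than linearly in $(\int\gamma'^2dx)^{1/2}$; an example shows that the penalty cannot be arbitrary. The argument extends to two and three dimensions when second derivatives are penalized.

## 1. INTRODUCTION

A first requirement of a method of density estimation is that it should recover the true distribution from a large enough sample. Good & Gaskins (1971, § 3) asserted this of the roughness penalty method, and described their argument as heuristic. It shows that a rival density chosen in advance eventually scores less than the true one. The estimate, however, is chosen after the sample has been seen, so all rivals must be controlled together.

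We do this with one deterministic inequality. The average score of two densities can exceed the log likelihood of a histogram only slightly, and it must fall well short if the two densities are far apart. The true density almost attains the log likelihood of the histogram. Hence any density that scores as well as the true one is close to it.

The whole proof is in §§ 2 and 3. Earlier work is discussed in § 4, and the remaining sections are supplementary.

## 2. THE SCORE AND THE PENALTY

Let $x_1,\ldots,x_N$ be independent observations from a density $f_0$ on the real line. The true density and all candidate densities are taken to be continuous, and integrals without limits are over the whole line. For a nonnegative function $u$ and a candidate $f$, write

$$
L(u)=\sum_{i=1}^N\log u(x_i),\qquad \omega(f)=L(f)-\Phi(f), \tag{1}
$$

where $0\le\Phi(f)\le\infty$. The penalties of Good and Gaskins are

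$$
\Phi(f)=4\alpha\int\gamma'^2dx+\beta\int\gamma''^2dx\qquad(f=\gamma^2;\ \alpha\ge0,\ \beta\ge0,\ \alpha+\beta>0). \tag{2}
$$

The penalty is infinite if $\gamma$ lacks the required weak derivatives. For our purposes it is immaterial whether $\gamma$ is allowed to change sign.

Good and Gaskins assume that $\Phi(f_0)<\infty$ and that the densities under consideration, $f_0$ among them, satisfy

$$
\int f(\log f)^2dx<\infty. \tag{3}
$$

Their assertion is that a maximizer $\hat f$ of $\omega$ then satisfies

$$
\int_b^a\hat f\,dx-\int_b^af_0\,dx\to0\quad\text{in probability}\qquad(b<a). \tag{4}
$$

We use only one property of (2). Let $s(f)$ be the $L^2$ norm of $(\sqrt f)'$, taken as infinite unless $\sqrt f$ is locally absolutely continuous. The property is that for each $k\ge1$ there is a finite $c(k)\ge0$ such that

$$
2k\,s(f)\le\Phi(f)+c(k)\quad\text{for all }f. \tag{5}
$$

It follows from

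$$
\Phi(f)\ge4\alpha\,s(f)^2+\beta\,s(f)^4, \tag{6}
$$

because $2ks-4\alpha s^2-\beta s^4$ is bounded above as a function of $s$.

To check (6), note first that $s(f)^2\le\int\gamma'^2dx$, since $\sqrt f=|\gamma|$. If $\beta>0$ and $\Phi(f)<\infty$, integration by parts also gives

$$
\int\gamma'^2dx\le\int|\gamma\gamma''|\,dx\le\Big(\int\gamma''^2dx\Big)^{1/2}.
$$

The boundary terms can be discarded because $\gamma^2$ is integrable, so that $\gamma\gamma'\le0$ along some sequence tending to $+\infty$ and $\gamma\gamma'\ge0$ along some sequence tending to $-\infty$.

## 3. CONSISTENCY

**THEOREM.** *Let $\Phi$ be any penalty (2), or more generally any nonnegative penalty satisfying (5). Suppose that*

$$
\Phi(f_0)<\infty,\qquad\int f_0|\log f_0|\,dx<\infty. \tag{7}
$$

*Then there are random variables $B_N\ge0$, with $E(B_N)\to0$, such that with probability one*

$$
\int(\sqrt f-\sqrt{f_0})^2dx\le B_N\quad\text{for every density } f\text{ with }\omega(f)\ge\omega(f_0). \tag{8}
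$$

*In particular, any maximizer of $\omega$ over any class of densities containing $f_0$ satisfies (4), uniformly in $a$ and $b$.*

Condition (3) for $f_0$ implies the second part of (7), since $|t|\le1+t^2$. For the other densities (3) is not needed.

**Proof.** For large $N$, let $k$ be the greatest positive integer with $k+c(k)\le\sqrt N$. Then $k\to\infty$, $k/N\to0$ and $c(k)/N\to0$. Divide the line into cells of length $k/N$, and let $H$ be the histogram, equal to $n_I/k$ on a cell $I$ that contains $n_I$ observations. With probability one $\omega(f_0)$ is finite, and we suppose that it is.

(i) *Comparison with the histogram.* Let $\omega(f)$ be finite, and put

$$
u=\sqrt{ff_0},\qquad d^2=\int(\sqrt f-\sqrt{f_0})^2dx=2-2\int u\,dx.
$$

By the product rule and Schwarz's inequality, $\int|u'|\,dx\le s(f)+s(f_0)$.

On a cell $I$, the function $u$ exceeds its mean value $(N/k)\int_Iu\,dx$ by at most $\int_I|u'|\,dx$. The weights $1/H(x_i)$ in an occupied cell add up to $k$. Summing over the cells, we have

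$$
\sum_i\frac{u(x_i)}{H(x_i)}\le N\int u\,dx+k\int|u'|\,dx. \tag{9}
$$

Since $\log t\le t-1$, it follows that

$$
L(f)+L(f_0)-2L(H)=2\sum_i\log\frac{u(x_i)}{H(x_i)}\le-Nd^2+2k\,s(f)+2k\,s(f_0).
$$

Therefore, by (5),

$$
\omega(f)+\omega(f_0)+Nd^2\le2L(H)+2c(k). \tag{10}
$$

This gives (8) with

$$
B_N=\frac2N\{L(H)-L(f_0)+\Phi(f_0)+c(k)\},
$$

and the choice $f=f_0$ shows that $B_N\ge0$.

(ii) *The likelihood of the histogram.* Given that $x_1=x$, the cell $I(x)$ containing $x$ holds $x_1$ and, on average, $(N-1)\int_{I(x)}f_0\,dy$ other observations. Hence

$$
E\{H(x_1)\mid x_1=x\}\le m_N(x),\qquad\text{where}\quad m_N(x)=\frac1k+\frac Nk\int_{I(x)}f_0\,dy.
$$

By continuity, $m_N\to f_0$ pointwise. Also $f_0$ is bounded, because $\int|f_0'|\,dx\le2s(f_0)<\infty$, so the functions $\log m_N$ have a common upper bound. Jensen's inequality and Fatou's lemma now give

$$
\limsup\frac{E\{L(H)\}}N=\limsup E\{\log H(x_1)\}\le\limsup\int f_0\log m_N\,dx\le\int f_0\log f_0\,dx. \tag{11}
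$$

The last integral is finite and equals $E\{L(f_0)\}/N$. Thus $\limsup E(B_N)\le0$, and so $E(B_N)\to0$.

Finally, a maximizer over a class containing $f_0$ has $\omega(\hat f)\ge\omega(f_0)$. By (8) and Schwarz's inequality, $\int|\hat f-f_0|\,dx\le2\sqrt{B_N}$, which tends to zero in probability. ∎

## 4. COMPARISON WITH OTHER PROOFS

Existence and uniqueness of the estimates were established by de Montricher, Tapia & Thompson (1975), who also showed that for $\beta=0$ the solution is an exponential spline. Klonias (1982) proved consistency in several norms for $\beta=0$, with $\alpha\to\infty$ and $\alpha/N\to0$. Klonias (1984) obtained consistency results for a general class of penalties on the root density.

The simplest earlier treatment known to us is that of Eggermont & LaRiccia (1999), which concerns $\beta=0$. They use the differential equation satisfied by the maximizer to compare it pointwise with a kernel estimate based on the two-sided exponential kernel. Convergence in $L^1$ is then obtained from the theory of kernel estimates. These papers on consistency also give rates of convergence, which we do not; our contribution is the proof.

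The argument of § 3 needs no existence theorem, no Euler equation, no description of the maximizer and no consistency theorem for another estimate. It uses no covering numbers or uniform law of large numbers, since uniformity over $f$ comes from the Riemann sum (9). The probabilistic calculation reduces to the mean of one binomial count. The second derivative enters only through (6), so the case $\alpha=0$, which Good and Gaskins favoured in their numerical work, costs one integration by parts.

Several ingredients are familiar. Halving a log likelihood ratio to bring in the affinity $\int\sqrt{ff_0}\,dx$ is a standard device; see, for example, Barron & Cover (1991) and van de Geer (1993). Inequality (11) is the easy half of the convergence of the histogram estimate of entropy, a subject studied by Györfi & van der Meulen (1987) and Hall & Morton (1993). Cai, Gu & Kenney (2021) also control the likelihoods of all smooth candidates through an auxiliary density built from the data. They treat a different penalty, with bounded support and a growing coefficient, and use the Dvoretzky–Kiefer–Wolfowitz inequality.

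## 5. THE CONDITION ON THE PENALTY

Good and Gaskins state their theorem before specializing to (2). At that point they have assumed only that $\Phi\ge0$ and $\Phi(f_0)<\infty$, and they warn that a further constraint may be needed. By § 3, none is needed for (2). For an arbitrary penalty, however, the assertion is false.

Let $f_0$ be the standard normal density $\phi$. Let $\mathcal C$ consist of the continuous densities of compact support with $f\le1$ and $\int_0^1f\,dx\le\frac14$. All these densities satisfy (3). Put $\Phi=0$ on $\mathcal C\cup\{f_0\}$ and $\Phi=\infty$ elsewhere.

For any sample, some member of $\mathcal C$ equals 1 at every observation: use narrow triangles at the observations and put the remaining mass far away. The maximum score is therefore zero, whereas $\omega(f_0)<0$. Thus maximizers exist and all belong to $\mathcal C$. Since $\int_0^1f_0\,dx>\frac13$, (4) fails.

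Nor can the faster than linear growth in (5) be weakened to linear growth in our theorem. Let $\Phi(f)=\kappa s(f)$ with $\kappa>0$, let $f_0$ be normal with mean zero and standard deviation $4e^{\kappa/2}$, and consider

$$
f(x)=\tfrac12\phi(x)+\tfrac12\sum_i\phi\{N(x-x_i)\}.
$$

A normal density with standard deviation $\sigma$ has $s=1/(2\sigma)$, and $s(f)^2=\frac14\int(f'^2/f)\,dx$ is convex in $f$. Hence $s(f)\le\frac12N$. Since $f(x_i)\ge\frac12\phi(0)$, every sample gives

$$
\omega(f)\ge N\log\{\tfrac12\phi(0)e^{-\kappa/2}\}>\omega(f_0).
$$

But $\int_0^1f\,dx>\frac16$ and $\int_0^1f_0\,dx<\frac1{10}$, so (8) cannot hold with $E(B_N)\to0$.

## 6. MULTIVARIATE DENSITIES

In $p$ dimensions the additive form of (2) is

$$
\Phi(f)=4\alpha\int|\nabla\gamma|^2dx+\beta\int\sum_{j=1}^p(\partial_j^2\gamma)^2dx, \tag{12}
$$

where $\partial_j$ denotes differentiation in the $j$th co-ordinate. We show that *if $p=2$ or $3$, $\alpha\ge0$, $\beta>0$ and (7) holds, then (8) holds with $E(B_N)\to0$.* Only the Riemann sum needs a new bound. We write $C$ for constants depending only on $p$ and $\beta$.

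Use cubical cells of side $h=N^{-2/7}$ and put $k=Nh^p$, so that $k\to\infty$ and again $H=n_I/k$ on $I$. If $D^2\gamma$ is the matrix of second derivatives, Plancherel's theorem and Schwarz's inequality give

$$
\Big(\int|\nabla\gamma|^2dx\Big)^2\le\int|D^2\gamma|^2dx\le p\,\Phi(f)/\beta.
$$

For $p\le3$, the Sobolev and Poincaré inequalities (Adams & Fournier, 2003) show that $\gamma$ is bounded and continuous when $\Phi(f)<\infty$. They also show that its squared oscillation on a unit cube is at most $C$ times the integral of $|\nabla\gamma|^2+|D^2\gamma|^2$ over that cube.

Let $v$ be the step function equal on each cell to the oscillation of $\gamma$ there, and let $\tau$ be its $L^2$ norm. Rescaling and summing over the cells, we find

$$
\tau^2\le C\{h^2\Phi(f)^{1/2}+h^4\Phi(f)\}\le CN^{-1/14}\{1+\Phi(f)/N\}.
$$

Thus $\tau\le\eta\{1+\Phi(f)/N\}$, where $\eta=CN^{-1/28}$. Define $v_0$ and $\tau_0$ similarly for $f_0=\gamma_0^2$. In place of (9) we have

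$$
\sum_i\frac{u(x_i)}{H(x_i)}\le N\int(|\gamma|+v)(|\gamma_0|+v_0)\,dx\le N\Big(\int u\,dx+\tau+\tau_0+\tau\tau_0\Big).
$$

When $N\ge\Phi(f_0)$ and $\eta\le\frac14$, we have $\tau_0\le2\eta\le1$, and so

$$
2N(\tau+\tau_0+\tau\tau_0)\le4N(\tau+\eta)\le\Phi(f)+8\eta N.
$$

Hence (10) holds with $4\eta N=o(N)$ in place of $c(k)$. Since $f_0$ is bounded and continuous, (11) follows as before, and this completes the proof.

We do not treat the tensorial penalties of Good & Gaskins (1971, § 10).

## APPENDIX. Almost sure convergence and coefficients chosen from the data

Under the assumptions of the theorem, $B_N\to0$ almost surely as well. We use the inequality of McDiarmid (1989), which Antos & Kontoyiannis (2001) applied in the same way to discrete entropy. It states that if a function $Z$ of $N$ independent variables changes by at most $\Delta$ when any one of them is altered, then

$$
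\operatorname{pr}\{Z-E(Z)\ge t\}\le\exp\{-2t^2/(N\Delta^2)\}\qquad(t>0).
$$

For $Z=L(H)=\sum n_I\log n_I-N\log k$ we may take $\Delta=1+\log N$. With $t=\delta N$, the bounds are summable for every $\delta>0$. The Borel–Cantelli lemma, (11) and the strong law for $L(f_0)$ therefore give

$$
\limsup\{L(H)-L(f_0)\}/N\le0\quad\text{almost surely}, \tag{13}
$$

which proves the assertion.

Statement (13) holds for any nonrandom $k\to\infty$ with $k/N\to0$, and (10) holds sample by sample. The coefficients in (2) may therefore depend on $N$ and on the data. By (6) we can take

$$
c(k)=\min\{k^2/(4\alpha),\ 2(k^4/\beta)^{1/3}\},\qquad k=N^{1/3}.
$$

Suppose that $s(f_0)$ and $\int f_0|\log f_0|\,dx$ are finite and that, almost surely, $\liminf(\alpha+\beta)>0$ and $\Phi(f_0)/N\to0$. Then (10) and (13) show that densities scoring at least as well as $f_0$ converge to it almost surely in Hellinger distance. When $f_0$ satisfies (7) and has finite variance, this covers Good and Gaskins's practice of standardizing the sample variance $\hat\sigma^2$ to $\frac12$, which multiplies $\alpha$ by $2\hat\sigma^2$ and $\beta$ by $4\hat\sigma^4$.

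## REFERENCES

ADAMS, R. A. & FOURNIER, J. J. F. (2003). *Sobolev Spaces*, 2nd edition. Amsterdam: Academic Press.

ANTOS, A. & KONTOYIANNIS, I. (2001). Convergence properties of functional estimates for discrete distributions. *Random Struct. Algor.* **19**, 163–93.

BARRON, A. R. & COVER, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory* **37**, 1034–54.

CAI, Y., GU, H. & KENNEY, T. (2021). Deconvolution density estimation with penalised MLE. arXiv:2105.11205.

DE MONTRICHER, G. F., TAPIA, R. A. & THOMPSON, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3**, 1329–48.

EGGERMONT, P. P. B. & LARICCIA, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27**, 1600–15.

GOOD, I. J. & GASKINS, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58**, 255–77.

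GYÖRFI, L. & VAN DER MEULEN, E. C. (1987). Density-free convergence properties of various estimators of entropy. *Comput. Statist. Data Anal.* **5**, 425–36.

HALL, P. & MORTON, S. C. (1993). On the estimation of entropy. *Ann. Inst. Statist. Math.* **45**, 69–88.

KLONIAS, V. K. (1982). Consistency of two nonparametric maximum penalized likelihood estimators of the probability density function. *Ann. Statist.* **10**, 811–24.

KLONIAS, V. K. (1984). On a class of nonparametric density and regression estimators. *Ann. Statist.* **12**, 1263–84.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, ed. J. Siemons, pp. 148–88. Cambridge University Press.

VAN DE GEER, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21**, 14–44.

*Some key words:* Consistency; Density estimation; Entropy; Hellinger distance; Histogram; Penalized likelihood; Roughness penalties.
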